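# When the Common Law Works Itself Pure: A Jury Theorem for Temporal and Jurisdictional Classifier Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In temporal and jurisdictional classifier models, a court discards its own *per incuriam* decisions and follows the latest precedent of highest rank. We show that these rules form a learning algorithm. Suppose that a self-bound court hears independent random cases, that its judges form independent views, and that higher courts hear comparatively few cases. For every reflexive and symmetric relevance relation, we bound the probability that the law fails to force the outcome most judges prefer. If the facts have a density in $\mathbb R^d$ and relevance is proximity at a suitably shrinking scale, the law approaches the Bayes classifier. For a highest court, under density, noise and boundary conditions, the rate is minimax up to logarithms. Horty's *a fortiori* relevance fails to learn. With a small tolerance, and under density and monotonicity conditions, it too leads a highest court to the Bayes classifier.

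## 1 Introduction

Formal models of precedent have been proposed as a standard against which machine learning (ML) classifiers can be verified. The proposal rests on a correspondence between classifiers and legal case-based reasoning (CBR) in Horty's models [13, 18]. Those models assume a consistent case base, which real courts do not provide [2]. Di Florio, Dong and Rotolo [6, 7] therefore introduced temporal and jurisdictional classifier models (TJCMs). A TJCM sets aside overruled and *per incuriam* decisions, and resolves the remaining conflicts by rank and date.

This tells us which outcome is forced. It leaves open why that outcome should be more reliable than the classifier, or the judge, being checked against it. The traditional answer goes back to the future Lord Mansfield in *Omychund v Barker* (1744): the common law "works itself pure". The modern objection is that precedent transmits early errors and suppresses the information of later judges [4, 23, 25]. Statistics suggests the same objection. A forced outcome is copied from one earlier case, and copying one neighbour can nearly double the optimal error [3].

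In this work we prove that the rules of [7] can nevertheless aggregate the judges' information. We consider a self-bound court that hears $n$ independent random cases, each decided on the independent view of its judge. Higher courts decide $m$ cases arbitrarily, but independently of these. The target is the outcome that most judges prefer on each set of facts. This is the Bayes classifier, and it is the correct doctrine whenever judges are more often right than wrong.

- For every reflexive and symmetric relevance relation, we bound the error of the law in terms of a random chain of analogies (Theorem 1).
- Let the facts have any density in $\mathbb R^d$, let relevance be proximity, and let $m=o(n)$. The error vanishes as first $n$, and then the typical number of relevant precedents, tends to infinity (Theorem 2). Theorem 3 treats monotone doctrines on uniformly distributed factors, with bounded noise and $m=0$.
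- Assume a density on the cube bounded above and below, bounded noise, and a regular decision boundary. For a suitable proximity scale, the error is at most $n^{-1/d}+m/n$ up to logarithms. No learning algorithm improves on the order $n^{-1/d}$ (Theorem 4, Proposition 2).
- For such densities and $m=0$, *a fortiori* relevance with a suitably vanishing tolerance also learns, provided stronger cases are at least as likely to win (Theorem 5).

No votes are counted, and no precedent needs to be overruled.

Section 2 explains the mechanism, and Section 3 defines the model. Section 4 proves the jury theorem. Section 5 treats rates and *a fortiori* reasoning. Section 6 shows that learning fails under five natural changes to the doctrine.

## 2 Legal CBR and the Selection of Precedents

Describe a trade secret case by one number, the strength of the plaintiff's security measures. Let two cases be relevant for each other when their numbers differ by at most $1$. A self-bound court decides four cases:

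- Case 1: strength $1$, for the defendant.
- Case 2: strength $3$, for the plaintiff.
- Case 3: strength $2.5$, for the defendant.
- Case 4: strength $2$, for the plaintiff.

Cases 1 and 2 have no precedents. After them, the defendant must win on $[0,2)$ and the plaintiff on $[2,4]$. Case 3 contradicts Case 2, so it is *per incuriam* and changes nothing. Case 4 faces a conflict between Cases 1 and 2, and properly follows the later one. The plaintiff must now win on $[1,4]$. This includes the very facts of Case 1, which was never overruled.

Had the fourth case been a decision for the defendant at strength $1.5$, the border would have moved the other way. An outcome gains ground when a judge endorses it near the edge of its territory. It therefore spreads at a rate proportional to the share of judges who favour it. We must show that this local advantage suffices, although the law starts empty and different outcomes are favoured in different places.

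## 3 Random Temporal Jurisdictional Classifier Models

### 3.1 Precedents and Exceptions

We recall the semantics of [7]. Outcome $1$ is for the plaintiff and $0$ for the defendant. A court is bound by the higher courts, possibly by itself, and by no others. A *potentially binding precedent* for a case $s$ is an earlier relevant case from a court that binds the court of $s$.

- A case is *overruled* by a later, opposite decision for which it is relevant. That decision must not be *per incuriam*. It must come from a higher court, or from the same court if that court is not self-bound.
- A potentially binding precedent for $s$ is *in force* unless it was overruled before $s$ or is a *per incuriam* decision of the court of $s$.
- A precedent *outranks* those of lower courts and the earlier ones of its own court.
- The case $s$ is *per incuriam* if it contradicts a precedent in force that outranks every precedent in force agreeing with $s$. Otherwise we call $s$ *valid*.

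Validity depends only on earlier cases. The *Temporal Hierarchical Principle* gives a new case the outcomes of those precedents in force that no other precedent in force outranks. If exactly one outcome results, it is *forced*. (In the definition of binding precedents in [7] we read $Incuriam(s')$ for $Incuriam(s)$, as in the accompanying formula.)

### 3.2 Random Cases and the Law

**Definition 1 (Relevance).** Let $X$ be a measurable space of fact situations, with a reflexive measurable relation $\to$. A decision $(x,1)$ is relevant for $y$ iff $x\to y$. A decision $(y,0)$ is relevant for $x$ iff $x\to y$. If $\to$ is symmetric, we write $N(x)=\{y: x\to y\}$.

**Example 1.** On $\mathbb R^d$ we use the maximum norm and the coordinatewise order. *Proximity at scale $r$* is the relation $\|x-y\|\le r$. *A fortiori relevance with tolerance $r$* is the relation $y\ge x-r\mathbf 1$. For $r=0$ this is Horty's result model for dimensions [14].

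**Definition 2 (Random model).** A self-bound court $c$ makes independent decisions $(x_1,o_1),(x_2,o_2),\dots$ at successive dates. The facts $x_t$ have distribution $\mu$, and $\Pr(o_t=1\mid x_t)=\eta(x_t)$. The courts above $c$ decide $m$ cases, whose facts, outcomes and dates are arbitrary but fixed in advance. For non-symmetric relevance we take $m=0$.

**Definition 3 (Law and error).** The *law* $L_t(x)$ is the outcome forced for a new case $x$ in court $c$ after its first $t$ decisions. It is $?$ if no outcome is forced. Where $\eta(x)\ne\frac12$, the *majority doctrine* $g(x)$ is the more probable outcome. Put
$$\mathrm{err}_n=\mathbb E\,\mu\{x:\eta(x)\neq\tfrac12,\ L_n(x)\ne g(x)\}.$$

Since $g$ is the Bayes classifier, $\mathrm{err}_n$ bounds the expected excess risk of the law, however unforced cases are decided.

The model need not be read as one of disobedience. Let $m=0$, and suppose that a judge who disagrees with a forced outcome follows it in an unreported judgment, which creates no precedent. The sequence of laws is exactly the same.

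For symmetric relevance, call $x$ *undisturbed* if $N(x)\cap N(u)=\emptyset$ for the facts $u$ of every higher-court case. If $m=0$, every $x$ is undisturbed.

**Proposition 1.** *If $x$ is undisturbed, $L_t(x)$ is the outcome of the latest valid decision of $c$ relevant for $x$, or $?$ if there is none. If $x_{t+1}$ is undisturbed, decision $t+1$ is valid iff $L_t(x_{t+1})\neq 1-o_{t+1}$.*

*Proof.* No higher-court decision is relevant for an undisturbed $x$. No decision of $c$ relevant for $x$ is relevant for a higher-court case. Since $c$ is self-bound, none of these decisions is overruled. The precedents in force are thus the valid relevant decisions of $c$, ranked by date. Both claims follow. ∎

We argue for the plaintiff throughout. Exchanging the outcomes and reversing $\to$ gives the statements for the defendant.

**Definition 4 (Favourable set, score).** Let $0<\beta\le\frac12$. A measurable set $G$ with $\mu(G)>0$ is *$\beta$-favourable* if its points are undisturbed and $\eta\ge\frac12+\beta$ on $G$. We write $\mu_G=\mu(\cdot\mid G)$. The *score* $v_t(x)$ is $1$, $\beta$ or $0$ according as $L_t(x)$ is $1$, $?$ or $0$.

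On $G$, a decision for $1$ can only raise scores, and a decision for $0$ can only lower them. We write $\xi^+$ and $\xi^-$ for the positive and negative parts of a random variable $\xi$.

**Lemma 1.** *If $|\xi|\le J$ and $\theta=\beta/J$, then*
$$\mathbb E\,e^{-\theta\xi}\le\exp\Big(-\theta\big[(1-\tfrac\beta2)\mathbb E\xi^+-(1+\beta)\mathbb E\xi^-\big]\Big).$$

*Proof.* For $0\le u\le\beta$ we have $e^{-u}\le1-(1-\beta/2)u$ and $e^u\le1+(1+\beta)u$. Take expectations and use $1+u\le e^u$. ∎

## 4 A Jury Theorem for Symmetric Relevance

### 4.1 Chains of Analogies

**Definition 5 (Chain of analogies).** Let relevance be symmetric. The *chain of analogies* in $G$ is the following Markov chain, with kernel $P$. At $y$, draw $x$ from $\mu$. If $x\in N(y)\cap G$, move to $x$ with probability $\frac12$. Otherwise stay at $y$. The *exposure* of $y$ is $b(y)=\mu(N(y)\setminus G)$.

By symmetry, $\mu_G$ is stationary for $P$. A bar denotes an average with respect to $\mu_G$. The theorem says that the law is accurate if chains of analogies spread out quickly and rarely meet the boundary of $G$.

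**Theorem 1.** *Let relevance be symmetric, let $G$ be $\beta$-favourable, and let $n_0,n\ge1$ be integers. Let $J:G\to(0,\infty)$ be measurable, with*
$$P^k(z,N(x))\le J(z)\qquad\text{for all } z\in G,\ x\in X,\ n_0\le k\le n_0+n .$$
*Then*
$$\mathbb E\,\mu_G\{L_n\ne1\}\le\frac{64}{\beta^2}\Big(\bar J+\frac{n_0}{n}+n\bar b\Big).$$

*Proof.* We may assume $n\bar b\le\frac12$. Write $\mathbb E_t$ for expectation given the first $t$ decisions.

*Step 1: one decision.* For related $x,y\in G$, put
$$\begin{aligned}\mathrm{gain}(x,y)&=\eta(x)\,1[L_t(x)\ne0]\,(1-v_t(y)),\\ \mathrm{loss}(x,y)&=(1-\eta(x))\,1[L_t(x)\ne1]\,v_t(y).\end{aligned}$$
We claim that
$$(1-\tfrac\beta2)\,\mathrm{gain}(x,y)-(1+\beta)\,\mathrm{loss}(x,y)\ge\tfrac12\big(v_t(x)-v_t(y)\big).\tag{1}$$
Indeed, $(1-\frac\beta2)\eta(x)\ge\frac12$ and $(1+\beta)(1-\eta(x))\le\frac{1-\beta}2$. With $v=v_t(y)$, twice the left side is therefore at least

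- $1-v$, if $L_t(x)=1$;
- $-v$, if $L_t(x)=0$;
- $1-v-(1-\beta)v\ge\beta-v$, if $L_t(x)=\,?$.

Let $\pi$ be a probability measure on $G$, and let $\xi=\int(v_{t+1}-v_t)\,d\pi$. By Proposition 1,
$$\begin{aligned}\mathbb E_t\xi^+&\ge\int\!\!\int_{N(y)\cap G}\mathrm{gain}(x,y)\,\mu(dx)\,\pi(dy),\\ \mathbb E_t\xi^-&\le\int\!\!\int_{N(y)\cap G}\mathrm{loss}(x,y)\,\mu(dx)\,\pi(dy)+\int b\,d\pi .\end{aligned}$$
The last term covers all decisions outside $G$, valid or not. Integrating (1) gives
$$(1-\tfrac\beta2)\mathbb E_t\xi^+-(1+\beta)\mathbb E_t\xi^-\ge\int(Pv_t-v_t)\,d\pi-2\int b\,d\pi.\tag{2}$$

*Step 2: at some date there is little conflict.* Call a related pair $(x,y)\in G^2$ *contested* at date $t$ if $L_t(x)\ne0$ and $L_t(y)\ne1$. Let $h_t$ be the expected $\mu\otimes\mu_G$-measure of these pairs. A contested pair has gain at least $(\frac12+\beta)(1-\beta)\ge\frac12$.

Take $\pi=\mu_G$ in (2). The first term on the right vanishes by stationarity. Hence
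$$\mathbb E\bar v_{t+1}-\mathbb E\bar v_t\ge\tfrac\beta2\,\mathbb E\xi^+-2\bar b\ge\tfrac\beta4h_t-2\bar b .$$
Summing gives $\frac\beta4\sum_{t<n}h_t\le2$. So there is a deterministic date $T<n$ with
$$h_T\le\frac8{\beta n},\qquad \mathbb E\bar v_n\ge\mathbb E\bar v_T-2n\bar b.\tag{3}$$

*Step 3: the favoured outcome survives locally.* Fix $z\in G$, and put
$$\pi_k=P^k(z,\cdot),\qquad \Lambda(z)=\sum_{k=n_0}^{n_0+n-1}\int b\,d\pi_k,\qquad M_t=\int v_t\,d\pi_{n_0+T-t}\quad(0\le t\le T).$$
Then $M_0=\beta$ and $\bar\Lambda=n\bar b$. With $\pi=\pi_{n_0+T-t-1}$,
$$M_{t+1}-M_t=\xi-\int(Pv_t-v_t)\,d\pi,\qquad |\xi|\le\pi(N(x_{t+1}))\le J(z).$$
Let $\theta=\beta/J(z)$. Lemma 1 and (2) give
$$\mathbb E_t\,e^{-\theta(M_{t+1}-M_t)}\le e^{2\theta\int b\,d\pi},\qquad\text{so}\qquad \mathbb E\,e^{-\theta(M_T-\beta)}\le e^{2\theta\Lambda(z)} .$$

Call $z$ *regular* if $J(z)\le\beta/8$ and $\Lambda(z)\le\beta/8$. The other points have $\mu_G$-measure at most $8(\bar J+n\bar b)/\beta$. For regular $z$, Markov's inequality gives
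$$\Pr(M_T<\beta/4)\le e^{-\theta\beta/2}\le2J(z)/\beta^2.\tag{4}$$

*Step 4: combining the two.* Suppose that $z$ is regular, $M_T\ge\beta/4$ and $L_T(z)\ne1$. Run an independent chain for $n_0$ steps from $z$. It ends in $\{L_T\ne0\}$ with probability at least $\beta/4$. It ends in $N(z)$ with probability at most $\beta/8$. So with probability at least $\beta/8$ it makes a move that lands in $\{L_T\ne0\}$.

The first such move starts at $z$ or at a point with $L_T=0$. It therefore runs from $y$ to $x$ for a pair $(x,y)$ contested at date $T$.

Now draw $z$ from $\mu_G$. By stationarity, the expected number of such moves in $n_0$ steps is $n_0h_T/2$. Hence the three suppositions hold together with probability at most $4n_0h_T/\beta\le32n_0/(\beta^2n)$. Adding the irregular points and (4), we obtain
$$\mathbb E\,\mu_G\{L_T\ne1\}\le\beta^{-2}\big(6\bar J+4n\bar b+32n_0/n\big).$$
Finally, $1-v_t\le1[L_t\ne1]\le2(1-v_t)$. By (3),
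$$\mathbb E\,\mu_G\{L_n\ne1\}\le2\,\mathbb E\,\mu_G\{L_T\ne1\}+4n\bar b ,$$
which proves the theorem. ∎

### 4.2 Dimensions

The next result assumes no continuity of $\mu$ or $\eta$, and no bound on the noise. The parameter $\tau$ plays the role of $k$ in the $k$-nearest-neighbour rule.

**Theorem 2.** *Let $\mu$ have a density $f$ on $\mathbb R^d$, let $\eta$ be measurable, and let $m=o(n)$. Let relevance be proximity at the scale $r$ given by $n(2r)^d=\tau$. Then*
$$\lim_{\tau\to\infty}\ \limsup_{n\to\infty}\ \mathrm{err}_n=0 .$$

*Proof.* The sets $A=\{\eta\ge\frac12+\beta,\ 1/\lambda\le f\le\lambda\}$ exhaust $\{\eta>\frac12\}$ up to a $\mu$-null set, as $\beta\to0$ and $\lambda\to\infty$. It suffices to treat one such $A$ with $\mu(A)>0$. Fix $\tau\ge1$, and let $G$ be the undisturbed part of $A$.

The volume of $A\setminus G$ is at most $m(4r)^d\to0$. So $f_n=f1_G$ converges to $f1_A$ in $L^1$. Translation is continuous in $L^1$, and $f_n=f$ on $G$. Hence, for each fixed $R$,
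$$\delta_n(R)=\sup_{\|h\|\le Rr}\int_G\big(|f(z+h)-f(z)|+|f_n(z+h)-f(z)|\big)\,dz\longrightarrow0 .$$
In particular, $n\bar b\le\tau\lambda\,\delta_n(1)/\mu(G)\to0$.

Take $n_0=\lceil n/\sqrt\tau\rceil$. Compare the chain from $z$ with a *free walk* from $z$. At each step, with probability $q=f(z)\tau/(2n)$, the free walk adds a uniform vector from $[-r,r]^d$.

After $j$ moves, the free walk lies in a given cube of side $2r$ with probability at most $C/\sqrt{1+j}$. This follows from the Berry–Esseen theorem applied to one coordinate. After $k$ steps, $j$ is binomial and $\mathbb E(1+j)^{-1}\le1/(kq)$. For $k\ge n_0$, the probability of lying in a given $N(x)$ is thus at most $C\sqrt{2\lambda}\,\tau^{-1/4}$.

Couple the two processes for $2n$ steps. For an integer $R\ge1$, the free walk makes $R$ or more moves with probability at most $\lambda\tau/R$. Until then, each step separates the processes with probability at most
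$$\tfrac12\int_{\|h\|\le Rr}|f_n(z+h)-f(z)|\,dh .$$
We may therefore choose $J$ with
$$\bar J\le C\sqrt{2\lambda}\,\tau^{-1/4}+\lambda\tau/R+\tau R^d\lambda\,\delta_n(R)/\mu(G).$$
Apply Theorem 1, let $n\to\infty$, and then let $R\to\infty$. The limiting error on $A$ is at most
$$64\beta^{-2}\big(C\sqrt{2\lambda}\,\tau^{-1/4}+\tau^{-1/2}\big),$$
which tends to $0$ as $\tau\to\infty$. ∎

**Example 2.** In the model of England and Wales in [7], the Court of Appeal is self-bound. Theorem 2 applies to it when the Supreme Court hears a vanishing share of the cases. This holds even if every Supreme Court decision is wrong.

### 4.3 Factors

Represent $d$ factors by $X=\{0,1\}^d$, with value $1$ favouring the plaintiff. The doctrines consistent with the result model are the monotone functions. The law learns each of them while almost all fact situations remain unlitigated.

**Theorem 3.** *Let $d\ge2$, let $\mu$ be uniform on $\{0,1\}^d$, and let $m=0$. Let cases be relevant when they differ in at most one factor. Suppose that $g$ is monotone and $|\eta-\frac12|\ge\beta$. For $n=\lceil2^dd^{-3/4}\rceil$ and an absolute constant $C$,*
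$$\mathrm{err}_n\le C\beta^{-2}d^{-1/4}\log d .$$

*Proof.* Let $G=\{g=1\}$, which we may assume non-empty. A monotone function changes value on at most $\sqrt d\,2^{d-1}$ edges of the cube. This follows from Cauchy–Schwarz, since its influences are its degree-one Fourier coefficients [19]. Hence $\mu(G)\,n\bar b\le d^{-1/4}$.

Take $n_0=\lceil 8\cdot2^d(\log d)/d\rceil$. We may assume $n_0\le n$. Consider first the chain on all of $X$, counting moves from a point to itself. Its expected number of moves in $n_0$ steps is at least $4\log d$. So it makes fewer than two moves with probability $O(1/d)$.

A move ends at a given $x$ with probability at most $1/(d+1)$. A move from any point other than $x$ ends in $N(x)$ with probability at most $2/(d+1)$. So from step $n_0$ on, this chain lies in $N(x)$ with probability $O(1/d)$.

The chain in $G$ agrees with it until it leaves $G$. Averaged over the starting point, this happens within $2n$ steps with probability at most $n\bar b$. Thus we may take $\bar J=O(1/d)+n\bar b$. Apply Theorem 1 and multiply by $\mu(G)$. ∎

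## 5 Rates and A Fortiori Reasoning

In this section $X=[0,1]^d$, and $\mu$ has a density between $1/\lambda$ and $\lambda$. Relevance is one of the two relations of Example 1, with $0<r\le1$.

We use the following fact. If $U$ is an up-set or a down-set, then
$$\text{the points outside }U\text{ within distance }\rho\text{ of }U\text{ have volume at most }d\rho.\tag{5}$$
To see this, enlarge $U$ by $\rho$ in one coordinate at a time. Each enlargement adds length at most $\rho$ on each line parallel to that axis.

### 5.1 Weighted Scores

Divide $X$ into cubical *cells* of side $a=1/\lceil2/r\rceil\in[r/3,r/2]$. Let $j_i(x)$ be the $i$-th index of the cell of $x$. Points in equal or face-adjacent cells are related in both directions. If $x\to y$, then $j_i(y)\ge j_i(x)-3$ for all $i$.

**Definition 6 (Weighted box).** Let $G$ be a $\beta$-favourable box of cells. For each coordinate, let $w_i$ be a positive probability vector on the indices of $G$. We require:

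- consecutive weights differ by a factor of at most $e^{\beta/(12d)}$;
- for *a fortiori* relevance, each $w_i$ is non-decreasing;
- for some $D\ge1$, all $i$ and all consecutive indices $j,j+1$,
$$\min\Big(\sum_{l\le j}w_i(l),\sum_{l>j}w_i(l)\Big)\le D\min\big(w_i(j),w_i(j+1)\big).$$

Let $\pi=\varphi\mu$ be the probability measure on $G$ with $\varphi(x)$ proportional to $\prod_iw_i(j_i(x))$. Put
$$\ell=\pi\{x: x\to y\text{ for some }y\notin G\},\qquad M_t=\int v_t\,d\pi .$$

**Lemma 2.** *Let the law on a weighted box be updated as in Proposition 1, from any initial law with $M_0=\alpha>0$. Suppose that $|M_{t+1}-M_t|\le J$ always, and that $n\ell\le\alpha/8$. Then, with $\kappa=a^d/(\lambda^7D)$,*
$$\mathbb E\,\pi\{L_n\ne1\}\le2\big(e^{-\beta\alpha/(4J)}+e^{-\beta\alpha\kappa n/4}+n\ell\big).$$

*Proof.* Let $U=G\cap\{L_t\ne0\}$ and $V=G\cap\{L_t\ne1\}$. Put
$$H_t=\int_U\int_V1[x\to y]\,\varphi(x)\,\mu(dy)\,\mu(dx).$$
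We first show, by the method of canonical paths [15], that
$$H_t\ge\kappa\,\pi(U)\pi(V)\ge\kappa M_t(1-M_t).\tag{6}$$

Let $\tilde\pi$ give each cell $Q$ the product $W(Q)$ of its weights, spread uniformly. The measures $\pi$ and $\tilde\pi$ agree within a factor $\lambda^2$. Draw $x$ and $y$ independently from $\tilde\pi$. Join their cells by correcting the indices one unit at a time, in coordinate order. Pick an independent uniform point in each intermediate cell. If the two cells coincide, use the single step from $x$ to $y$.

If $x\in U$ and $y\in V$, some step goes from $U$ to $V$, because $U\cup V=G$. The path steps from $Q$ to a given neighbour in direction $i$ with probability at most $DW(Q)$. Indeed, this event fixes the earlier indices of $y$ and the later indices of $x$. It also puts their $i$-th indices on opposite sides of the common face. A step within $Q$ has probability $W(Q)^2\le DW(Q)$. Summing over equal or adjacent cells gives
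$$\tilde\pi(U)\tilde\pi(V)\le Da^{-d}\sum_{Q,Q'}\tilde\pi(U\cap Q)\,\mathrm{vol}(V\cap Q')\le\lambda^3Da^{-d}H_t .$$
This proves the first inequality in (6). The second follows from the definition of the score.

For $x\to y$ in $G$ we have $\varphi(y)\ge(1-\beta/4)\varphi(x)$. Hence $\xi=M_{t+1}-M_t$ satisfies
$$\mathbb E_t\xi^+\ge\tfrac12(1-\tfrac\beta4)H_t,\qquad\mathbb E_t\xi^-\le(\tfrac12-\beta)H_t+\ell .$$
It follows that
$$(1-\tfrac\beta2)\mathbb E_t\xi^+-(1+\beta)\mathbb E_t\xi^-\ge-2\ell,\qquad\mathbb E_t\xi\ge\tfrac\beta2H_t-\ell.\tag{7}$$

By Lemma 1, $e^{-\theta(M_t+2\ell t)}$ is a supermartingale for $\theta=\beta/J$. Let $F_t$ be the event that $M_0,\dots,M_t\ge\alpha/2$. The maximal inequality gives $1-\Pr(F_n)\le e^{-\theta\alpha/4}$.

By (6) and (7), $u_t=\mathbb E[(1-M_t)1_{F_t}]$ satisfies
$$u_{t+1}\le(1-\beta\alpha\kappa/4)u_t+\ell .$$
Iterate this, and use $\pi\{L_n\ne1\}\le2(1-M_n)$. ∎

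### 5.2 The Rate of Learning

Call $g$ *$B$-regular* if, for every $\rho>0$,
$$\mu\{x: g\text{ is not constant within distance }\rho\text{ of }x\}\le B\rho .$$
By (5), every monotone doctrine is $2d\lambda$-regular.

**Theorem 4.** *Let $\mu$ have a density in $[1/\lambda,\lambda]$ on $[0,1]^d$, and let relevance be proximity at scale $r$. Suppose that $|\eta-\frac12|\ge\beta$ and that $g$ is $B$-regular. There is $C=C(d,\lambda,\beta,B)$ such that, whenever $n\ge2$ and $nr^d\ge C\log^2n$,*
$$\mathrm{err}_n\le C\big(r\log^2n+m(r\log^2n)^d\big).$$
*For $nr^d=C\log^2n$, this is $O\big((n^{-1/d}+m/n)\log^{2d+2}n\big)$.*

*Proof.* Put $\gamma=\gamma_0/\log n$, for a small constant $\gamma_0$, and $K=\lceil4(\log n)/\gamma\rceil$. By enlarging $C$ we may assume that $r\le\gamma$ and that $n$ is large.

Fix a cell $Q$ with indices $k_i$. Let $G$ be the box of cells with $|j_i-k_i|\le K$ for all $i$. Call $Q$ *good* if $G$ is undisturbed and $g$ is constant on $G$. The other cells have total measure $O(Kr+m(Kr)^d)$, which is within the claimed bound.

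Let $Q$ be good, say with $g=1$. Take $w_i(j)$ proportional to $e^{-\gamma|j-k_i|}$. There are at least $2/\gamma$ cells along each side of $X$, so the normalising sums lie between $1/(e\gamma)$ and $3/\gamma$. The parameters of Lemma 2 are as follows.

- Summing a geometric series gives $D=2/\gamma$.
- A decision affects at most seven indices of the first coordinate, so $J=O(\gamma)$.
- A point related to the outside of $G$ has $|j_i-k_i|\ge K-2$ for some $i$, so $\ell=O(n^{-4})$.
- The initial law is $?$, so $\alpha=\beta$.

Choose $\gamma_0$ small and then $C$ large. Lemma 2 gives $\mathbb E\,\pi\{L_n\ne1\}=O(n^{-2})$.

On $Q$ the measure $\pi$ is proportional to $\mu$, and $\pi(Q)\ge\lambda^{-2}(\gamma/3)^d$. So the error conditional on $Q$ is $O(\gamma^{-d}n^{-2})=O(1/n)=O(r)$. ∎

The lower bound uses a standard argument; compare [21].

**Proposition 2.** *Let $\mu$ be uniform on $[0,1]^d$. For every learning algorithm using $n$ labelled cases, there is a monotone $g$ on which its expected error is at least $1/(4d\lceil(2n)^{1/d}\rceil)$. This holds even with $\eta=g$.*

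*Proof.* Divide the cube into $q^d$ equal cubes, where $q=\lceil(2n)^{1/d}\rceil$. Some layer of cubes with a constant sum of indices has measure at least $1/(dq)$. Let $g$ be $0$ below this layer and $1$ above it. Label the cubes of the layer by independent fair coins. Then $g$ is monotone.

Each cube contains no sampled case with probability at least $\frac12$. In that event the algorithm errs on half of it in expectation. Averaging over the coins gives the claim. ∎

### 5.3 A Fortiori Relevance with Tolerance

Proximity ignores which party a difference favours. We now keep Horty's constraint and only allow small unfavourable differences to be ignored.

Order the values by $0<\,?<1$. A valid decision sets the law to $1$ on an up-set or to $0$ on a down-set. Hence every $L_t$ is monotone. The outcomes forced at any one date are therefore consistent in the sense of the result model.

**Theorem 5.** *Let $\mu$ have a density in $[1/\lambda,\lambda]$ on $[0,1]^d$, and let $m=0$. Suppose that $\eta$ is monotone, or that $g$ is monotone and $\inf|\eta-\frac12|>0$. Let relevance be a fortiori with tolerance $r=r_n$, where $nr^{d+1}\to\infty$ and $r\log n\to0$. Then $\mathrm{err}_n\to0$.*

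*Proof.* The set $\{\eta>\frac12\}$ is an up-set. By (5), it differs from its interior $Z$ in $\mathbb R^d$ by a null set. Countably many cones ${\uparrow}z=\{y\in X:y\ge z\}$ with $z\in Z$ cover $Z$. So it suffices to show that the error on one such cone tends to $0$.

*The weights.* Choose $\delta>0$ with $z-2\delta\mathbf1\in Z$. Under either hypothesis, ${\uparrow}(z-2\delta\mathbf 1)$ is $\beta$-favourable for some $\beta$. For $r\le\delta$ it contains the box $G$ of cells with $j_i\ge j_i(z-\delta\mathbf1)$. Take
$$w_i(j)\ \propto\ e^{-\gamma\,(j_i(z)-j)^+},\qquad\gamma=\beta/(12d).$$
This is a weighted box with $D=3/r$. The density $\varphi$ takes its maximum throughout ${\uparrow}z$, and this maximum lies between $1$ and $1/\mu({\uparrow}z)$. If $x\in G$ and $x\to y\notin G$, then $x$ lies within three cells of a lower face of $G$. Hence $\ell=O(e^{-\gamma\delta/r})$, and $n\ell\to0$.

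*A first precedent.* Let $T$ be the first date such that:

- $o_T=1$, and $x_T$ is in the interior of ${\uparrow}z$;
- the first coordinate of $x_T$ exceeds that of every earlier case.

Almost surely, infinitely many cases set a record above $z_1$ in the first coordinate. Given the past, each meets the other conditions with probability bounded away from $0$. So $T$ is almost surely finite, and it does not depend on $r$.

Condition on the first $T$ decisions. For small $r$, no earlier decision for $0$ is relevant for $x_T$. Decision $T$ is then valid, and $L_T=1$ on ${\uparrow}x_T$.

*Comparison.* The update rule preserves the pointwise order of laws. A decision for $1$ that is valid under a lower law is valid under a higher one, and conversely for $0$. We may therefore lower $L_T$ to the indicator of ${\uparrow}x_T$.

The lowered law remains the indicator of an up-set. By (5), each later decision changes it on a set of volume at most $dr$. So Lemma 2 applies to the remaining $n-T$ decisions, with $J=O(r)$, with $\alpha\ge\mu({\uparrow}x_T)>0$, and with $\kappa$ of order $r^{d+1}$. All three terms of its bound tend to $0$.

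Since $\varphi\ge1$ on ${\uparrow}z$, the conditional error on this cone tends to $0$. Dominated convergence removes the conditioning. ∎

## 6 Exceptions, Time and Hierarchy

The results depend on the interaction between the *per incuriam* exception and the preference for later precedents. Each change below destroys learning, even when the same outcome is favoured everywhere.

**Proposition 3.** *Let $\mu$ be uniform on $[0,1]^d$, let $\eta\equiv p\in(\frac12,1)$, and let $m=0$. Use proximity with $r\le\frac18$ and $nr^d\ge1$. After any one of the following changes, the error is at least a positive constant depending only on $d$ and $p$.*

1. *Per incuriam decisions are not discarded.*
2. *The court is not self-bound, and we take the law that its decisions impose on a lower court.*
3. *The earliest valid precedent prevails, instead of the latest.*
4. *A decision is discarded whenever it contradicts any valid relevant precedent.*
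5. *Relevance is replaced by an equivalence relation, or by a fortiori relevance with tolerance $0$.*

*Proof.* Fix $x\in[\frac14,\frac34]^d$. The number of cases within distance $2r$ of $x$ is binomial with mean at least $4^d$. It is therefore at least $2^d$ with probability at least $\frac12$. Condition on this.

With probability $(1-p)2^{-d}$, the last of these cases lies in $N(x)$ and is decided for $0$. It is relevant for no later case, so it is not overruled. It governs $x$ under changes 1 and 2.

Divide $N(x)$ into $2^d$ cubes of side $r$. With probability at least $((1-p)4^{-d})^{2^d}$, the first $2^d$ of the cases are decisions for $0$, one in each cube. They are all valid. Under change 3, the first of them governs $x$ for ever. Under change 4, every later decision for $1$ in $N(x)$ contradicts one of them and is discarded.

For an equivalence relation, the first decision in a class governs that class for ever. The error is at least $1-p$.

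For tolerance $0$, suppose $o_1=0$. Any decision for $1$ relevant for a point below $x_1$ itself lies below $x_1$. By induction it is invalid. The error is thus at least $(1-p)2^{-d}$. ∎

**Example 3.** Following *Cassell v Broome*, [7] binds lower courts even by the *per incuriam* decisions of higher ones. The law that a highest court $c$ imposes on them is therefore that of change 1. So $c$ learns, but lower courts that only apply its decisions do not. If they could disregard its *per incuriam* decisions, they would inherit $L_n$.

## 7 Conclusion and Related Works

Under the assumptions above, the conflict rules of [7] aggregate the views of independent judges. A classifier that agrees with every forced outcome then has expected excess risk at most $\mathrm{err}_n$. This gives verification against precedent a statistical justification.

The results have limits. Cases and views are independent, and the scale of relevance depends on $n$. A law that favours one party everywhere can never be changed by $c$ alone, and we claim no convergence for fixed $r$. Theorem 3 uses exponentially many cases. Horty's reason model is not covered.

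The closest work in legal CBR is [6]. Its Proposition 5 shows that, under exact *a fortiori* relevance and linear time, two conflicting precedents of highest rank for a case cannot both be valid. Valid conflicts are what moves the law in our model, which explains the role of tolerance. Without tolerance, our process is essentially Tao's random probing algorithm for monotone classification [24], whose tight approximation ratio is $2$.

Economic accounts of legal improvement rely on selective litigation [20] or on distinguishing [11]. The learning models of [8, 12] equip the courts with a learning algorithm and study the litigants. Here the algorithm is the doctrine of precedent itself.

In statistics, consistency is classically obtained by local averaging [22]. Kontorovich and Weiss [16] obtain it for a single-neighbour rule by optimising over subsamples. The closest idea is the repeated editing of Devijver and Kittler [5], which removes examples that disagree with a neighbour. It works offline, with repeated splitting of the sample. The *per incuriam* rule examines each decision once, in order of arrival.

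Mathematically, the law is a relative of the biased voter model [1, 26] and of the spatial $\Lambda$-Fleming–Viot process with selection [10]. Heterogeneous lattices are studied in [17], and Ellison and Fudenberg [9] showed that simple social learning rules can find a nearly optimal boundary between two technologies. Random-walk averages and exponential supermartingales are standard tools for such systems. Our contribution is to identify this dynamics in the doctrine of precedent, to bound its error on arbitrary symmetric relevance relations, and to derive consistency and nearly optimal rates.
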